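# Weak Orthogonal Matching Pursuits with an Iteration Count Independent of the Weakness Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak Orthogonal Matching Pursuit with parameter $\rho$ is known to recover $s$-sparse vectors stably and robustly in about $6s/\rho^2$ iterations. For subgaussian matrices, we remove the factor $\rho^{-2}$: with the same order of measurements, $(1+\varepsilon)s$ iterations suffice for all vectors, all errors, and all admissible choices of indices. More precisely, the number of iterations in excess of $s$ is at most of order $s^2\ln N/(\rho^2m)$, and this order is attained for Gaussian matrices. The proof is based on a deterministic condition on Gram–Schmidt vectors. No restricted isometry bound independent of $s$ can replace this condition, since nearly $s/\rho^2$ iterations may be needed for matrices arbitrarily close to orthogonal.

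## 1 Introduction and Main Results

In Compressive Sensing, a vector $\mathbf x\in\mathbb C^N$ that is $s$-sparse, or nearly so, has to be recovered from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$, where $m\ll N$. Throughout, the columns $\mathbf a_1,\dots,\mathbf a_N$ of $A$ have unit $\ell_2$-norm, and $\|\cdot\|$ denotes the spectral norm of a matrix. The restricted isometry constants are $\delta_k:=\max_{\operatorname{card}(T)\le k}\|A_T^*A_T-\mathrm{Id}\|$, and $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the set of $s$-sparse vectors. We study the following algorithm.

> **Weak Orthogonal Matching Pursuit with parameter $0<\rho\le1$**
>
> Start from $S^0=\emptyset$ and $\mathbf x^0=0$. Given the residual $\mathbf r^n:=\mathbf y-A\mathbf x^n$, pick any index $j^{n+1}$ with
> $$|(A^*\mathbf r^n)_{j^{n+1}}|\ge\rho\,\|A^*\mathbf r^n\|_\infty. \tag{1}$$
> Put $S^{n+1}=S^n\cup\{j^{n+1}\}$, and let $\mathbf x^{n+1}$ minimize $\|\mathbf y-A\mathbf z\|_2$ over the vectors $\mathbf z$ supported on $S^{n+1}$.

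A *run* is any sequence of choices obeying (1). The case $\rho=1$ is the classical Orthogonal Matching Pursuit.

For $\rho=1$, Zhang [14] proved stable recovery in $30s$ iterations when $\delta_{31s}<1/3$. Wang and Shim [12] obtained exact recovery in $\lceil2.8s\rceil$ iterations under a smaller isometry constant. Livshitz and Temlyakov [8] reached $\lceil(1+\varepsilon)s\rceil$ iterations for vectors whose nonzero entries are random or of comparable size.

For general $\rho$, Foucart [4, Theorem 3] showed that, with $r:=\lceil3/\rho^2\rceil$,
$$\delta_{(1+3r)s}\le 1/6\quad\Longrightarrow\quad\|\mathbf y-A\mathbf x^{2rs}\|_2\le C\|A\mathbf x_{\overline S}+\mathbf e\|_2\quad\text{whenever }\operatorname{card}(S)=s. \tag{2}$$
He deduced $\ell_p$-error bounds after $4rs$ iterations when $\delta_{(2+6r)s}\le1/6$. The number of iterations is also proportional to $s/\rho^2$ in [8] and in the work of Cohen, Dahmen, and DeVore [2]. Recovery in exactly $s$ iterations is known when $\delta_{s+1}$ is at most of order $\rho/\sqrt s$, see [13], but for random matrices this calls for a number of measurements quadratic in $s$.

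Our aim is to show that a small $\rho$ must be paid for in measurements, but need not be paid for in iterations. The tool is a variant of the restricted orthogonality constant $\max\|A_W^*A_S\|$ of Candès and Tao [1].

Let $s\ge1$ and $1\le v\le w$ be integers with $\delta_{s+w}<1$. Take disjoint index sets $S$ and $W$ of sizes $s$ and $w$, and order $S\cup W$ in any way. Applying the Gram–Schmidt process to the columns in this order gives orthonormal vectors $\mathbf q_j$, $j\in S\cup W$. Writing $Q_V$ for the matrix with columns $\mathbf q_j$, $j\in V$, we define the *Gram–Schmidt constant*
$$\eta_{s,w,v}:=\max_{S,\,W,\,\text{ordering}}\ \ \min_{V\subseteq W,\ \operatorname{card}(V)=v}\ \|Q_V^*A_S\|,$$
with $\eta_{s,w,v}:=0$ if $s+w>N$. The minimum allows $w-v$ unfavorable vectors to be ignored. The usual parameters of $A$ control this constant as follows.

**Theorem 1.** *If $\delta:=\delta_{s+w}<1$, then*
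$$\eta_{s,w,v}\le\frac{\delta\,\lceil\log_2(s+w)\rceil}{\sqrt{1-\delta}}.$$
*If the coherence $\mu:=\max_{i\ne j}|\langle\mathbf a_i,\mathbf a_j\rangle|$ satisfies $(s+w)\mu\le1/2$, then $\delta\le1/2$ and $\eta_{s,w,v}\le3\mu\sqrt{sv}$.*

For random matrices, the factor $\log_2(s+w)$ disappears. We call $A$ *$K$-subgaussian* if its columns are independent unit vectors with
$$\mathbb E\exp(\Re\langle\mathbf a_j,\mathbf u\rangle)\le\exp\big(K^2\|\mathbf u\|_2^2/(2m)\big)\qquad\text{for all }\mathbf u\in\mathbb C^m.$$
Matrices of independent random signs $\pm1/\sqrt m$ and real Gaussian matrices with normalized columns are $1$-subgaussian.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $A$ be $K$-subgaussian, let $s+w\le N$, and suppose that*
$$\theta:=C_0K\sqrt{\frac{(s+w)\ln(eN/w)}{m}}\le\frac12 .$$
*Then, with probability at least $1-(w/(eN))^{s+w}$, both $\delta_{2(s+w)}\le\theta$ and $\eta_{s,w,\lceil w/2\rceil}\le\theta$.*

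These two theorems are proved in Section 3. Our main result is the following deterministic statement.

**Theorem 3.** *Let $1\le v\le w$ and $\delta:=\delta_{s+w}<1$. Put*
$$\Gamma:=\frac2\rho\sqrt{\frac{s}{(1-\delta)v}},\qquad\nu:=\min\Big\{1,\frac{\eta_{s,w,v}}{\sqrt{1-\delta}}\Big\},\qquad n:=s+w-1,$$
*and assume that $\Gamma\nu<1$. Then, for all $\mathbf x\in\mathbb C^N$ and $\mathbf e\in\mathbb C^m$, every run on $\mathbf y=A\mathbf x+\mathbf e$, and every index set $S$ of size $s$,*
$$\|\mathbf y-A\mathbf x^{n}\|_2\le C\,\|A\mathbf x_{\overline S}+\mathbf e\|_2,\qquad C:=\sqrt{1+\frac{\Gamma^2}{(1-\Gamma\nu)^2}}. \tag{3}$$
*If in addition $\delta_{s+n}<1$, then, for all $1\le p\le2$ and all integers $1\le k\le s$,*
$$\|\mathbf x-\mathbf x^n\|_p\le\frac{4C\,(s+n)^{1/p-1/2}}{\sqrt{1-\delta_{s+n}}}\Big(\frac{\sigma_{s-k}(\mathbf x)_1}{\sqrt k}+\|\mathbf e\|_2\Big). \tag{4}$$

The trivial bound $\nu\le1$ already gives the theorem of [4]. Indeed, under the hypothesis of (2), the choice $v=w=(2r-1)s+1$ yields $n=2rs$ and $\rho^2v>5s$, so $\Gamma^2<24/25$. The $\ell_p$-bounds of [4] follow from (4) applied at sparsity $2s$ with $k=s$.

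With Theorem 1 and $v=w=s$, we obtain (3) after only $2s-1$ iterations, with $C\le6/\rho$, under either of the conditions
$$\delta_{2s}\le\frac{\rho}{5\lceil\log_2(2s)\rceil}\qquad\text{or}\qquad\mu\le\frac{\rho}{24s}. \tag{5}$$
Up to constants, the second case extends a theorem of Livshitz [7] from $\rho=1$ to all $\rho$. The principal consequence of Theorem 3 comes from Theorem 2.

**Corollary 4.** *There are absolute constants $C_1,C_2$ with the following property. Let $A$ be $K$-subgaussian, let $1\le w\le s\le N/3$, and suppose that*
$$m\ge C_1K^2\,\frac{s^2}{\rho^2w}\,\ln\frac{eN}{w}. \tag{6}$$
*Then, with probability at least $1-2(w/(eN))^s$, the following bounds hold for all $\mathbf x$ and $\mathbf e$, all runs, all $S$ of size $s$, and all $1\le p\le2$:*
$$\|\mathbf y-A\mathbf x^{s+w-1}\|_2\le\frac5\rho\sqrt{\frac sw}\;\|A\mathbf x_{\overline S}+\mathbf e\|_2,$$
$$\|\mathbf x-\mathbf x^{s+2w-1}\|_p\le\frac{C_2\,s}{\rho\,w}\Big(\frac{\sigma_s(\mathbf x)_1}{s^{1-1/p}}+s^{1/p-1/2}\|\mathbf e\|_2\Big).$$
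*Moreover, $\mathbf x^{s+w-1}=\mathbf x$ whenever $\mathbf x$ is $s$-sparse and $\mathbf e=0$.*

Taking $w$ proportional to $\varepsilon s$ replaces the iteration counts $2\lceil3/\rho^2\rceil s$ and $4\lceil3/\rho^2\rceil s$ of [4] by $\lceil(1+\varepsilon)s\rceil$, provided $m\ge C_\varepsilon K^2\rho^{-2}s\ln(eN/s)$. When $N\ge13s/\rho^3$, the hypothesis of (2) already requires this order of measurements, see [5, Corollary 10.8].

The factor $1/\rho$ in the residual bound is unavoidable with $O(s)$ iterations, even for $A=\mathrm{Id}$. If $\mathbf x=\mathbf 1_S$ and $\mathbf e=\rho\mathbf 1_W$, where $W$ has size $n$ and is disjoint from $S$, then a run may select $W$ first. For this run, $\|\mathbf r^n\|_2=\rho^{-1}\sqrt{s/n}\,\|\mathbf e\|_2$.

The last theorem describes the extent to which these results are optimal. In it, $\mathbf e=0$, and $c,C>0$ are absolute constants.

**Theorem 5.**

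*(a) Let $A$ be a real Gaussian matrix with normalized columns. Suppose that $1\le w\le s\le N/C$ and*
$$Cs\ln N\le m\le c\,\frac{s^2}{\rho^2w}\ln\frac Ns .$$
*Then, with probability at least $1-3e^{-s}-6/N$, there are an $s$-sparse $\mathbf x$ and a run with $\mathbf x^{n}\ne\mathbf x$ for all $n\le s+w-1$.*

*(b) Let $A$ be any matrix with $N\ge96m$ and $\delta_n\le1/2$, where $n\ge s$. If $\mathbf x^n=\mathbf x$ for all $s$-sparse $\mathbf x$ and all runs, then $m\ge s/(96\rho^2)$.*

*(c) Fix $0<\rho<1$ and $0<t<\rho^{-2}-1$. For every sufficiently large $s$, there are a square matrix with $\delta_N\le C\rho\sqrt t/\ln s$, an $s$-sparse $\mathbf x$, and a run with $\mathbf x^n\ne\mathbf x$ for all $n\le(1+t)s$.*

Corollary 4 and part (a) determine the worst-case number of iterations for Gaussian matrices. If $s$ is large, $N\ge s^2$, and $m\ge C'\rho^{-2}s\ln N$, then with high probability this number lies between
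$$s+\Big\lfloor c'\,\frac{s^2\ln N}{\rho^2m}\Big\rfloor\qquad\text{and}\qquad s+\Big\lfloor C'\,\frac{s^2\ln N}{\rho^2m}\Big\rfloor$$
for absolute constants $c',C'>0$. Part (b) shows that no other restricted isometry matrix avoids the factor $\rho^{-2}$ in the number of measurements, although it does not capture the logarithm. Part (c) shows that, under any isometry bound independent of $s$, the number of iterations cannot be brought below $(1-o(1))s/\rho^2$. With $t=1$, it also shows that the first condition in (5) is sharp up to a constant when $\rho<1/\sqrt2$ and $s$ is large.

## 2 Sparse Recovery via Gram–Schmidt Constants

Here we prove Theorem 3 and Corollary 4. In place of the induction used in [14, 4], we measure the whole run in a single weighted norm. We write $\lambda_l:=\|A^*\mathbf r^l\|_\infty$, and we recall that $A^*\mathbf r^l$ vanishes on $S^l$. In particular, $j^{l+1}\notin S^l$ whenever $\lambda_l>0$.

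Lemma 6 and Proposition 7 concern the following situation, under the hypotheses of Theorem 3. The vector $\mathbf x$ is supported on a set $S$ of size $s$, and indices outside $S$ are called *wrong*. A run selects its $w$th wrong index at iteration $n'$, and $\lambda_0,\dots,\lambda_{n'-1}$ are positive.

Let $W$ be the set of these $w$ wrong indices, and let $M:=s+w$. Order $S\cup W$ by listing $j^1,\dots,j^{n'}$ and then the remaining elements of $S$. After relabeling, this list is $1,\dots,M$, and we regard $\mathbf x$ as an element of $\mathbb C^M$. The Gram–Schmidt process gives $[\mathbf a_1|\cdots|\mathbf a_M]=QR$, where $R$ is upper triangular with $0<R_{kk}\le1$. Choose $V\subseteq W$ of size $v$ with $\|Q_V^*A_S\|\le\eta_{s,w,v}$, and set
$$\mathbf g:=Q^*\mathbf y,\qquad\mathbf h:=R\mathbf x,\qquad\mathbf f:=Q^*\mathbf e,\qquad\text{so that}\quad\mathbf g=\mathbf h+\mathbf f.$$
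We write $\mathbf z_{>l}$ for the vector obtained from $\mathbf z$ by setting its first $l$ entries to zero.

**Lemma 6.** *For $0\le l<n'$,*
$$|g_{l+1}|\ge\rho\lambda_l, \tag{7}$$
$$\Re\langle\mathbf g_{>l},\mathbf h_{>l}\rangle=\Re\langle\mathbf r^l,A\mathbf x\rangle\le\lambda_l\|\mathbf x_{>l}\|_1, \tag{8}$$
$$(1-\delta)\|\mathbf x_{>l}\|_2^2\le\|\mathbf h_{>l}\|_2^2,\qquad\|(\mathbf h_V)_{>l}\|_2^2\le\nu^2\|\mathbf h_{>l}\|_2^2. \tag{9}$$

*Proof.* We have $\mathbf r^l=\mathbf y-\sum_{k\le l}g_k\mathbf q_k$, hence $Q^*\mathbf r^l=\mathbf g_{>l}$. It follows that $\langle\mathbf r^l,\mathbf a_{l+1}\rangle=R_{l+1,l+1}\,g_{l+1}$, and (1) gives (7). Next,
$$\langle\mathbf g_{>l},\mathbf h_{>l}\rangle=\langle Q^*\mathbf r^l,R\mathbf x\rangle=\langle\mathbf r^l,A\mathbf x\rangle=\langle A^*\mathbf r^l,\mathbf x_{>l}\rangle,$$
which gives (8).

Since $R^{-1}$ is upper triangular, $\mathbf x_{>l}=(R^{-1}\mathbf h_{>l})_{>l}$. The first inequality in (9) therefore follows from $\|R^{-1}\|^2\le1/(1-\delta)$.

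Finally, $h_k=(R\mathbf x_{>l})_k$ for $k>l$. The vector $\mathbf x_{>l}$ is supported on $S$, and the submatrix of $R$ with rows in $V$ and columns in $S$ is $Q_V^*A_S$. Thus
$$\|(\mathbf h_V)_{>l}\|_2\le\eta_{s,w,v}\|\mathbf x_{>l}\|_2\le\frac{\eta_{s,w,v}}{\sqrt{1-\delta}}\|\mathbf h_{>l}\|_2.$$
Since also $\|(\mathbf h_V)_{>l}\|_2\le\|\mathbf h_{>l}\|_2$, the second inequality in (9) holds. $\square$

The next proposition says that $w$ wrong indices cannot be selected until the correlations have dropped to the level of the noise.

**Proposition 7.** *In the situation above,*
$$\tau:=\min_{0\le l<n'}\lambda_l\le\frac{2\|\mathbf e\|_2}{(1-\Gamma\nu)\,\rho\sqrt v}.$$

*Proof.* For $1\le k\le M$, put $\tau_k:=\min\{\lambda_l:0\le l<\min(k,n')\}$, so that $\tau_k\ge\tau>0$. Equip $\mathbb C^M$ with the inner product
$$\langle\mathbf z,\mathbf z'\rangle_*:=\sum_{k=1}^Mz_k\overline{z'_k}/\tau_k^2$$
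and the associated norm $\|\cdot\|_*$.

For $t\ge\tau$, let $l(t)<n'$ be the smallest $l$ with $\lambda_l\le t$. Then $k>l(t)$ if and only if $t\ge\tau_k$. Hence, for any numbers $b_1,\dots,b_M$,
$$\int_\tau^\infty\Big(\sum_{k>l(t)}b_k\Big)\frac{2\,dt}{t^3}=\sum_k\frac{b_k}{\tau_k^2},\qquad\int_\tau^\infty t\,\Big(\sum_{k>l(t)}b_k\Big)\frac{2\,dt}{t^3}=2\sum_k\frac{b_k}{\tau_k}.$$
We take $l=l(t)$ in Lemma 6 and integrate against $2t^{-3}dt$. From (9) we get
$$\sqrt{1-\delta}\,\|\mathbf x\|_*\le\|\mathbf h\|_*,\qquad\|\mathbf h_V\|_*\le\nu\|\mathbf h\|_*.$$
From (8), the bound $\lambda_{l(t)}\le t$, and the $s$-sparsity of $\mathbf x$, we get
$$\Re\langle\mathbf g,\mathbf h\rangle_*\le2\sum_k\frac{|x_k|}{\tau_k}\le2\sqrt s\,\|\mathbf x\|_*\le2\sqrt{\frac s{1-\delta}}\,\|\mathbf h\|_*=\Gamma\rho\sqrt v\,\|\mathbf h\|_*.$$
Since $\|\mathbf h\|_*^2=\Re\langle\mathbf g,\mathbf h\rangle_*-\Re\langle\mathbf f,\mathbf h\rangle_*$, we deduce that
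$$\|\mathbf h\|_*\le\Gamma\rho\sqrt v+\|\mathbf f\|_*.$$

On the other hand, every $k\in V$ satisfies $k\le n'$, so (7) gives $|g_k|\ge\rho\lambda_{k-1}\ge\rho\tau_k$. Therefore
$$\rho\sqrt v\le\|\mathbf g_V\|_*\le\nu\|\mathbf h\|_*+\|\mathbf f\|_*\le\Gamma\nu\,\rho\sqrt v+2\|\mathbf f\|_*.$$
The result follows because $\|\mathbf f\|_*\le\|\mathbf e\|_2/\tau$. $\square$

*Proof of Theorem 3.* To prove (3), we replace $\mathbf x$ by $\mathbf x_S$ and $\mathbf e$ by $A\mathbf x_{\overline S}+\mathbf e$, so that $\mathbf x$ is supported on $S$. Since $\|\mathbf r^l\|_2$ is nonincreasing in $l$, it suffices to find some $l\le n$ with $\|\mathbf r^l\|_2\le C\|\mathbf e\|_2$.

If $\lambda_l=0$ for some $l<n$, then $\mathbf x^l$ minimizes $\|\mathbf y-A\mathbf z\|_2$ over all of $\mathbb C^N$, so $\|\mathbf r^l\|_2\le\|\mathbf e\|_2$. Otherwise, $j^1,\dots,j^n$ are distinct. If at most $w-1$ of them are wrong, then $S\subseteq S^n$ and $\|\mathbf r^n\|_2\le\|\mathbf e\|_2$.

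In the remaining case, Proposition 7 applies with some $n'\le n$. Choose $l<n'$ with $\lambda_l=\tau$. We pass from correlations to the residual as in [14] and [4, Lemma 4]. Let $\mathbf u:=A(\mathbf x-\mathbf x^l)=\mathbf r^l-\mathbf e$. Since $\mathbf r^l\perp A\mathbf x^l$, inequality (8) gives
$$\Re\langle\mathbf r^l,\mathbf u\rangle\le\tau\sqrt s\,\|\mathbf x_{>l}\|_2\le\tau\sqrt s\,\|\mathbf x-\mathbf x^l\|_2\le\tau\sqrt{\frac s{1-\delta}}\,\|\mathbf u\|_2.$$
Consequently,
$$\|\mathbf r^l\|_2^2-\|\mathbf e\|_2^2=2\Re\langle\mathbf r^l,\mathbf u\rangle-\|\mathbf u\|_2^2\le\frac{s\tau^2}{1-\delta}\le\frac{\Gamma^2}{(1-\Gamma\nu)^2}\|\mathbf e\|_2^2.$$
This proves (3).

The deduction of (4) is standard. Let $\mathbf x$ be arbitrary, and sort its entries by decreasing modulus. Let $S$ index the first $s$ of them, and split the indices after the first $s-k$ into consecutive groups $T_0,T_1,\dots$ of size $k$, the last one possibly smaller. Then $\overline S=\bigcup_{i\ge1}T_i$ and $\|\mathbf x_{T_i}\|_p\le k^{1/p-1}\|\mathbf x_{T_{i-1}}\|_1$. With $\sigma:=\sigma_{s-k}(\mathbf x)_1$ and $\mathbf e':=A\mathbf x_{\overline S}+\mathbf e$, summing over $i$ and using $\delta_k<1$ gives
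$$\|\mathbf x_{\overline S}\|_p\le k^{1/p-1}\sigma,\qquad\|\mathbf e'\|_2\le\sqrt{2/k}\,\sigma+\|\mathbf e\|_2.$$
The vector $\mathbf x_S-\mathbf x^n$ is $(s+n)$-sparse, and its image under $A$ is $\mathbf r^n-\mathbf e'$. By (3),
$$\|\mathbf x_S-\mathbf x^n\|_p\le\frac{(s+n)^{1/p-1/2}\,(C+1)}{\sqrt{1-\delta_{s+n}}}\,\|\mathbf e'\|_2.$$
Adding $\|\mathbf x_{\overline S}\|_p$ and using $\sqrt2(C+1)+1\le4C$ yields (4). $\square$

*Proof of Corollary 4.* Apply Theorem 2 at the two sparsity levels $s'=s$ and $s'=s+w\le2s$. If $C_1$ is large enough, (6) gives $\theta\le(\rho/12)\sqrt{w/s'}\le1/12$ in both cases. With $v=\lceil w/2\rceil$, the quantities of Theorem 3 at sparsity $s'$ satisfy
$$\Gamma\le\frac3\rho\sqrt{\frac{s'}w},\qquad\Gamma\nu\le\frac13,\qquad C\le\frac5\rho\sqrt{\frac{s'}w},\qquad\delta_{2s'+w-1}\le\frac1{12}.$$
The first bound is (3) with $s'=s$. The second follows from (4) with $s'=s+w$ and $k=w$. Exact recovery follows from the first bound and $\delta_{2s+w-1}<1$. $\square$

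**Remark.** The Pure Orthogonal Matching Pursuit of [4] maximizes $|(A^*\mathbf r^l)_j|/\operatorname{dist}(\mathbf a_j,\operatorname{span}\{\mathbf a_i,i\in S^l\})$ over $j\notin S^l$. As observed in [4], it is a Weak Orthogonal Matching Pursuit under restricted isometry conditions. Indeed, for $l<n$ the distances lie in $[\sqrt{1-\delta_n},1]$, so (1) holds with $\rho=\sqrt{1-\delta_n}$. Corollary 4 therefore holds for this algorithm with $\rho^2=11/12$.

## 3 Gram–Schmidt Constants under RIP and for Random Matrices

We now prove Theorems 1 and 2. For a list $J=(j_1,\dots,j_M)$ of distinct indices, let $A_J=QR$ be the Gram–Schmidt factorization, so that $R_{lk}=\langle\mathbf a_{j_k},\mathbf q_l\rangle$. Let $U$ be the strictly upper triangular part of $R=R(J)$. Since $V$ and $S$ are disjoint, every matrix $Q_V^*A_S$ is a submatrix of such a $U$ with $M=s+w$.

Both proofs use the classical dyadic decomposition of a triangular matrix, see [6]. The logarithmic loss for Cholesky factors that appears in Theorem 1 is known from the work of Edelman and Mascarenhas [3].

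*Proof of Theorem 1.* For every pair $l<k$, there is a unique dyadic interval whose left half $I$ contains $l$ and whose right half $I'$ contains $k$. Here all intervals are intersected with $\{1,\dots,M\}$. Thus $U$ is a sum of $\lceil\log_2M\rceil$ matrices, each consisting of blocks $R_{I,I'}$ that share no row or column. It suffices to show that $\|R_{I,I'}\|\le\delta/\sqrt{1-\delta}$.

For any interval $T$, the inverse of $R_{T,T}$ is $(R^{-1})_{T,T}$, so the singular values of $R_{T,T}$ lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. For $T=I\cup I'$, the matrix $R_{I,I}^*R_{I,I'}$ is a block of $R_{T,T}^*R_{T,T}-\mathrm{Id}$, so its norm is at most $\delta$. Since $\|R_{I,I}^{-1}\|\le1/\sqrt{1-\delta}$, the claim follows.

Suppose now that $M\mu\le1/2$. Gershgorin's theorem gives $\delta\le1/2$. Let $P$ be the orthogonal projector onto the span of the first $l-1$ columns of $A_J$. For $k\ge l$, we have $\|P\mathbf a_{j_k}\|_2^2\le M\mu^2/(1-\delta)\le\mu$. Hence, for $k>l$,
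$$R_{ll}\,|R_{lk}|=|\langle\mathbf a_{j_k},\mathbf a_{j_l}\rangle-\langle P\mathbf a_{j_k},P\mathbf a_{j_l}\rangle|\le2\mu.$$
As $R_{ll}\ge1/\sqrt2$, all entries of $U$ have modulus at most $3\mu$. A $v\times s$ submatrix therefore has norm at most $3\mu\sqrt{sv}$. $\square$

For random matrices, we agree that $\mathbf q_k=0$ when $\mathbf a_{j_k}$ lies in the span of the preceding columns. For a set $E$ of matrix positions, $R_E$ denotes the matrix equal to $R$ on $E$ and to zero elsewhere.

**Lemma 8.** *Let $A$ be $K$-subgaussian. Let $E_1,E_2,\dots$ be sets of positions strictly above the diagonal of an $n\times n$ matrix, no two of which meet a common row or a common column. Let $\mathcal J$ be a fixed family of at most $e^H$ lists of length $n$, where $H\ge n$. Then, with probability at least $1-e^{-H}$,*
$$\sum_i\|R_{E_i}(J)\|^2\le\frac{88K^2H}m\qquad\text{for all }J\in\mathcal J.$$

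*Proof.* Fix $J$ and a strictly upper triangular matrix $Z$ of Frobenius norm at most one. Consider
$$X:=\Re\sum_{l<k}R_{lk}\overline{Z_{lk}}=\sum_k\Re\Big\langle\mathbf a_{j_k},\sum_{l<k}Z_{lk}\mathbf q_l\Big\rangle.$$
The vector $\sum_{l<k}Z_{lk}\mathbf q_l$ depends only on $\mathbf a_{j_1},\dots,\mathbf a_{j_{k-1}}$, and its squared norm is at most $\sum_l|Z_{lk}|^2$. Integrating the columns out from last to first gives $\mathbb Ee^{\xi X}\le\exp(K^2\xi^2/(2m))$ for real $\xi$. Hence
$$\mathbb P(X>t)\le\exp\big(-mt^2/(2K^2)\big)\qquad\text{for }t>0. \tag{10}$$

The unit sphere of $\mathbb C^d$ has a $1/4$-net with at most $81^d$ points. Fix such a net for the vectors supported on the rows of each $E_i$, and one more for $\mathbb C^n$. There are net points $\mathbf u_i$ with $\|R_{E_i}^*\mathbf u_i\|_2\ge\frac34\|R_{E_i}\|$. The vectors $R_{E_i}^*\mathbf u_i$ have disjoint supports, so there is a net point $\mathbf z\in\mathbb C^n$ with
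$$\Re\sum_i\langle R_{E_i}\mathbf z,\mathbf u_i\rangle\ge\frac34\Big\|\sum_iR_{E_i}^*\mathbf u_i\Big\|_2\ge\frac12\Big(\sum_i\|R_{E_i}\|^2\Big)^{1/2}.$$
The left-hand side equals $X$ for $Z=\sum_i(\mathbf u_i\mathbf z^*)_{E_i}$, whose Frobenius norm is at most one. There are at most $e^H81^{2n}\le e^{10H}$ choices of $J$, $(\mathbf u_i)$, and $\mathbf z$. A union bound in (10) with $t^2=22K^2H/m$ completes the proof. $\square$

*Proof of Theorem 2.* Put $M:=s+w$ and $\Lambda:=\ln(eN/w)\ge1$.

*Step 1: the isometry constant.* Let $n:=\min(2M,N)$. There are at most $(eN/n)^n\le e^{2M\Lambda}$ increasing lists of length $n$. Apply Lemma 8 to these lists, with a single set $E_1$ consisting of all positions above the diagonal. Except with probability $e^{-2M\Lambda}$, all of them satisfy
$$\|U\|\le\beta:=K\sqrt{176M\Lambda/m},$$
and $\beta\le\theta/8$ if $C_0$ is large enough. The columns of $R$ have unit norm, so $1-\beta^2\le R_{kk}^2\le1$. Thus no $\mathbf q_k$ vanishes and $\|R-\mathrm{Id}\|\le2\beta$. It follows that $\delta_{2M}\le4\beta+4\beta^2\le\theta$. In particular, any $M$ columns of $A$ are linearly independent.

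*Step 2: counting orderings at each scale.* For $1\le b\le M$, divide $\{1,\dots,M\}$ into consecutive intervals of length $b$, the last one possibly shorter. We call these intervals *$b$-cells*. Two lists of length $M$ are *$b$-equivalent* if they place the same set of indices in each $b$-cell. There are at most $2M/b$ cells and at most $(eN/b)^b$ possible sets for each cell. Hence there are at most $(eN/b)^{2M}$ equivalence classes.

On the event of Step 1, the span of the Gram–Schmidt vectors in a given cell depends only on the class of the list. For $b$-equivalent lists $J$ and $J'$, we therefore have $R(J')=D\,R(J)\,\Pi$, where $D$ is unitary, $\Pi$ is a permutation matrix, and both are block diagonal along the cells. So if $E$ is a union of products of $b$-cells, then $\|R_E(J)\|$ depends only on the class of $J$.

Let $b_0$ be the largest power of two not exceeding $\max(1,w/5)$. Put $b_i:=2^{-i}b_0$ for $0\le i\le\log_2b_0$. Since $b_0\ge w/10$, the number of $b_i$-equivalence classes is at most $e^{H_i}$, where $H_i:=2(4+i)M\Lambda$.

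Partition the positions $(l,k)$ with $l<k$ into levels. Level $0$ consists of one set, formed by the positions for which $l$ and $k$ lie in different $b_0$-cells. Level $i\ge1$ consists of the rectangles $I\times I'$, where $I$ and $I'$ are the first and second $b_i$-cells of a common $b_{i-1}$-cell.

At each level $i$, apply Lemma 8 to one fixed representative of each $b_i$-equivalence class. Except with probability $\sum_ie^{-H_i}$, we obtain on the event of Step 1 that
$$\sum_{E\text{ of level }i}\|R_E(J)\|^2\le\beta_i^2:=\frac{88K^2H_i}m\qquad\text{for all }i\text{ and all lists }J\text{ of length }M. \tag{11}$$

*Step 3: discarding rows.* Fix $S$, $W$, and an ordering $J$ of $S\cup W$. Call a rectangle $E$ of level $i\ge1$ *bad* if $\|R_E\|>2^{-i/4}\beta_i$. By (11), at most $2^{i/2}$ rectangles of level $i$ are bad, and each occupies $b_i$ rows. If $b_0=1$, there are no rectangles. Otherwise $b_0\le w/5$, and the bad rectangles occupy at most
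$$\sum_{i\ge1}2^{-i/2}b_0\le\tfrac52b_0\le w/2$$
rows in total. We can therefore choose $V\subseteq W$ of size $\lceil w/2\rceil$ that avoids all of these rows. Rectangles of the same level share no row or column, so
$$\|Q_V^*A_S\|\le\sum_{i\ge0}2^{-i/4}\beta_i\le K\sqrt{\frac{176M\Lambda}m}\,\sum_{i=0}^\infty2^{-i/4}\sqrt{4+i}\le\theta$$
if $C_0$ is large enough. The total failure probability is at most $e^{-2M\Lambda}+\sum_ie^{-H_i}\le e^{-M\Lambda}$. $\square$

## 4 Lower Bounds on Measurements and Iterations

This section contains the proof of Theorem 5. Part (a) combines two known ideas. Adapting the sparse vector to columns outside its support underlies the impossibility result of Rauhut [10] for $s$ iterations. Comparing the algorithm with a run restricted to a set of columns is due to Tropp and Gilbert [11].

*Proof of Theorem 5(a).* Write $\mathbf a_j=\mathbf g_j/\|\mathbf g_j\|_2$ with independent $\mathbf g_j\sim\mathcal N(0,\mathrm{Id}/m)$, and let $L:=\ln(N/s)$. By taking $C$ large, we may assume that $L$ and $m/(s\ln N)$ exceed any given absolute constant. Except with probability $1/N$, all $\|\mathbf g_j\|_2$ are at least $1/2$.

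Let $W:=\{1,\dots,2w\}$, and let $P$ be the orthogonal projector onto the range of $A_W$. By Theorem 2, applied with $1$ in place of $w$, we have $\|A_W^*A_W-\mathrm{Id}\|\le1/2$ except with probability $1/N$. We condition on such an $A_W$ and put $\mathbf u:=A_W\mathbf 1/\|A_W\mathbf 1\|_2$. The distance from $\mathbf u$ to the span of any $w$ columns of $A_W$ is at least $\sqrt{w/2}/\sqrt{3w}=1/\sqrt6$.

The variables $t_j:=\langle\mathbf g_j,\mathbf u\rangle$, $j\notin W$, are independent with law $\mathcal N(0,1/m)$. Except with probability $2/N$, they all satisfy $|t_j|\le2\sqrt{\ln N/m}$. The expected number of them exceeding $\sqrt{L/m}$ is at least a constant multiple of $Ne^{-L/2}/\sqrt L=se^{L/2}/\sqrt L$, hence at least $8s$. By Chernoff's bound, at least $s$ of them exceed $\sqrt{L/m}$, except with probability $e^{-s}$. We condition on such values $t_j$ and let $S$ be a set of $s$ indices with $t_j>\sqrt{L/m}$.

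Define $x_j:=\|\mathbf g_j\|_2$ for $j\in S$ and $x_j:=0$ otherwise. Then
$$\mathbf y=\sum_{j\in S}\mathbf g_j=T\mathbf u+\mathbf z,\qquad s\sqrt{L/m}\le T\le\sqrt s,$$
where $\mathbf z$ is a centered Gaussian vector on $\mathbf u^\perp$ with covariance $(s/m)\mathrm{Id}$. By Gaussian concentration, except with probability $2e^{-s}$,
$$\|\mathbf z\|_2\le2\sqrt s,\qquad\|P\mathbf z\|_2\le\sqrt{s/m}\,\big(\sqrt{2w}+\sqrt{2s}\big)\le3s/\sqrt m.$$
For $j\notin W$, we can write $\mathbf g_j=t_j\mathbf u+\mathbf 1_{\{j\in S\}}\,\mathbf z/s+\mathbf h_j$. Here $\mathbf h_j$ is a centered Gaussian vector with covariance at most $\mathrm{Id}/m$. It is jointly Gaussian with $\mathbf z$ and uncorrelated with it, hence independent of it.

Apply the classical Orthogonal Matching Pursuit to $\mathbf y$ using only the columns in $W$, with a fixed rule for ties. Under our conditioning, its residuals $\mathbf r^0,\dots,\mathbf r^{w-1}$ are functions of $\mathbf z$ alone. So, except with probability $2/N$,
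$$|\langle\mathbf h_j,\mathbf r^l\rangle|\le\sqrt{6\ln N/m}\,\|\mathbf r^l\|_2\qquad\text{for all }j\notin W\text{ and }l<w.$$
Since $\|\mathbf r^l\|_2\le\|\mathbf y\|_2\le3\sqrt s$, we obtain
$$\max_{j\notin W}|\langle\mathbf a_j,\mathbf r^l\rangle|\le2\Big((2+\sqrt6)\sqrt{\frac{\ln N}m}+\frac2{\sqrt s}\Big)\,3\sqrt s\le18.$$
On the other hand, $\|P\mathbf r^l\|_2\ge T/\sqrt6-3s/\sqrt m\ge T/3$ because $L$ is large. Hence, if $c\le108^{-2}$,
$$\max_{j\in W}|\langle\mathbf a_j,\mathbf r^l\rangle|\ge\frac{\|A_W^*\mathbf r^l\|_2}{\sqrt{2w}}\ge\frac{\|P\mathbf r^l\|_2}{2\sqrt w}\ge\frac s6\sqrt{\frac L{mw}}\ge18\rho.$$

Thus the first $w$ choices of the restricted algorithm obey (1) for the full matrix, and none of them lies in $S$. No continuation of this run can select all of $S$ within $s+w-1$ iterations. The exceptional probabilities add up to $3e^{-s}+6/N$. $\square$

The bound in part (b) has the same form as a lower bound of Nelson, Nguyen, and Woodruff [9] for $\ell_1/\ell_1$ recovery.

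*Proof of Theorem 5(b).* The hypotheses force $s\le n\le m$. Let $T$ be a set of $96m$ indices, and let $P$ be the orthogonal projector of $\mathbb C^T$ onto the range of $A_T^*$. Its trace is at most $m$, so some $S\subseteq T$ of size $s$ satisfies $\sum_{j\in S}P_{jj}\le s/96$. Averaging over signs, we find $\mathbf x$ with entries $\pm1$ on $S$ and $0$ elsewhere such that $\|P\mathbf x\|_2^2\le s/96$.

Start a run on $\mathbf y=A\mathbf x$ according to the following rule.

- If $\|A^*\mathbf r^l\|_\infty>\sqrt3$, select an index attaining this maximum.
- Otherwise, select an index $j\notin S$ with $|(A^*\mathbf r^l)_j|\ge\sqrt3\rho$, if there is one.
- If there is none, halt.

These choices obey (1) and are distinct, so the procedure halts after some number $k$ of iterations. Each selection from $S$ lowers the squared norm of the residual by at least $3$. Since $\|\mathbf y\|_2^2\le3s/2$, at most $s/2$ elements of $S$ have been selected.

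By assumption, any continuation of the run satisfies $S\subseteq S^n$. Hence $k<n$ and $\operatorname{card}(S\cup S^k)\le n$, which gives $\|\mathbf r^k\|_2^2\ge\frac12\|\mathbf x-\mathbf x^k\|_2^2\ge s/4$. The halting rule gives $\|A_T^*\mathbf r^k\|_2^2\le3s+288\rho^2m$. Therefore
$$\frac{s^2}{16}\le\|\mathbf r^k\|_2^4=|\langle\mathbf r^k,A\mathbf x\rangle|^2=|\langle A_T^*\mathbf r^k,P\mathbf x\rangle|^2\le\frac{s^2}{32}+3\rho^2ms.$$
This rearranges to $m\ge s/(96\rho^2)$. $\square$

Part (c) relies on the classical fact behind the unboundedness of triangular truncation (see [6, 3]): the sums $\sum_{k\le L}\sin(k\vartheta)/k$ are bounded by $2$ in modulus, while $\sum_{k\le L}1/k$ diverges. We use it to build an almost orthogonal triangular matrix that spreads a sparse vector over all coordinates.

*Proof of Theorem 5(c).* Choose positive integers $d_1,d_2$ with $t<d_2/d_1<\min(2t,\rho^{-2}-1)$. Since $\rho\sqrt{d_2/d_1}<\sqrt{1-\rho^2}$, there is an angle $\varphi\in(0,\pi/2)$ with
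$$\cos\varphi>\rho,\qquad\rho<\sqrt{d_1/d_2}\,\sin\varphi<\min(1,2\rho). \tag{12}$$
In particular, $\varphi\le\frac\pi2\sin\varphi\le5\rho\sqrt t$. These parameters stay fixed as $s\to\infty$, and the constants in $O(\cdot)$ may depend on them.

In $\mathbb R^{d_1+d_2}$, let $\mathbf u$ and $\mathbf u'$ be the normalized indicator vectors of the first $d_1$ and the last $d_2$ coordinates. Put $G:=\mathbf u'\mathbf u^\top-\mathbf u\mathbf u'^\top$, so that $G^\top=-G$ and $\|G\|=1$. The vector
$$\mathbf p(\psi):=\sqrt{d_1}\,e^{\psi G}\mathbf u$$
has $d_1$ entries equal to $\cos\psi$ and $d_2$ entries equal to $\sqrt{d_1/d_2}\sin\psi$. By (12), all entries of $\mathbf p(\varphi)$ exceed $\rho$, and $\|\mathbf p(\psi)\|_\infty\le1$ for $0\le\psi\le\varphi$.

*The matrix.* Let $B:=\lfloor s/d_1\rfloor$, $L:=\lfloor B^{1/3}\rfloor$, and $H:=\sum_{k=1}^L1/k\sim\frac13\ln s$. Let $F$ be the $B\times B$ matrix with entries $1/(kH)$ on its $k$th superdiagonal for $1\le k\le L$, and zeros elsewhere. The Toeplitz matrix $F-F^\top$ has a symbol bounded by $4/H$, so $\|F-F^\top\|\le4/H$. Define
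$$R:=\exp(\varphi\,F\otimes G).$$
This is an upper triangular matrix of size $N=B(d_1+d_2)$ with unit diagonal.

The symmetric part of $\varphi F\otimes G$ is $\frac\varphi2(F-F^\top)\otimes G$, whose norm is at most $2\varphi/H$. Since $\|e^{\pm X}\|\le e^{\|X+X^\top\|/2}$ for every real matrix $X$, the singular values of $R$ lie between $e^{-2\varphi/H}$ and $e^{2\varphi/H}$. Let $D$ be the diagonal matrix of column norms of $R$, and put $A:=RD^{-1}$. Then $D=\mathrm{Id}+o(1)$ and, for large $s$,
$$\delta_N\le e^{8\varphi/H}-1\le C\rho\sqrt t/\ln s.$$

Let $X_1,X_2,\dots$ be independent random variables with $\mathbb P(X_i=k)=1/(kH)$ for $1\le k\le L$. The block of $R$ in position $(b,b+k)$ is
$$R_k:=\sum_{i\ge0}\frac{(\varphi G)^i}{i!}\,\mathbb P(X_1+\dots+X_i=k).$$
This formula defines $R_k$ for all $k\ge0$. It shows that $R_0=\mathrm{Id}$ and
$$\sum_kR_k=e^{\varphi G},\qquad\sum_k\|R_k\|=O(1),\qquad\sum_kk\|R_k\|=O(L),\qquad\max_{k\ge1}\|R_k\|=O(1/H). \tag{13}$$
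Put $\Phi(d):=\mathbb P(X_1\le d)$. If $X_1,\dots,X_i\le d$ but their sum exceeds $d$, then one of them lies in $(d/i,d]$. So, for integers $d\ge0$ and $i\ge1$,
$$0\le\Phi(d)^i-\mathbb P(X_1+\dots+X_i\le d)\le i\,\mathbb P(d/i<X_1\le d)\le i^2/H.$$
Consequently, uniformly in $d\ge0$,
$$\sum_{k=0}^dR_k=e^{\varphi\Phi(d)G}+O(1/H). \tag{14}$$

*The vector.* Put $\xi_b:=\min\{1,(B+1-b)/L^2\}$ for $1\le b\le B$ and $\xi_b:=0$ for $b>B$. Then $|\xi_b-\xi_{b'}|\le|b-b'|/L^2$. Let $\mathbf z\in\mathbb R^N$ have blocks $\xi_b\,\mathbf p(0)$, and let $\mathbf x:=D\mathbf z$. This vector has $d_1B\le s$ nonzero entries. By (13), the blocks of $\mathbf y=A\mathbf x=R\mathbf z$ satisfy, uniformly in $b$,
$$\mathbf y_b=\sum_{k\ge0}\xi_{b+k}R_k\,\mathbf p(0)=\xi_b\,\mathbf p(\varphi)+O(1/L). \tag{15}$$

*The run.* We claim that, for large $s$, the indices of the first $B-L^2$ blocks can be selected in their natural order. Suppose that $1,\dots,l$ have been selected and that $l+1$ lies in a block $b_0\le B-L^2$. Since $A$ is upper triangular and invertible, the residual is $\mathbf r=\mathbf y_{>l}$. The blocks of $R^\top\mathbf r$ with $b<b_0$ vanish, and for $b\ge b_0$ we have
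$$(R^\top\mathbf r)_b=\sum_{k=0}^{b-b_0}R_k^\top\mathbf r_{b-k}.$$

For $b=b_0$, this is $\mathbf r_{b_0}$. By (15) and $\xi_{b_0}=1$, its entries of index greater than $l$ agree with those of $\mathbf p(\varphi)$ up to $o(1)$.

For $b>b_0$, the term $k=b-b_0$ is $O(1/H)$ by (13). In the other terms, $\mathbf r_{b-k}=\mathbf y_{b-k}=\xi_b\,\mathbf p(\varphi)+O(1/L+k/L^2)$. Using (13), (14), and $G^\top=-G$, we obtain
$$(R^\top\mathbf r)_b=\xi_b\,\mathbf p(\psi)+o(1),\qquad\psi:=\varphi\,\big(1-\Phi(b-b_0-1)\big)\in[0,\varphi].$$

All error terms are uniform in $l$ and $b$. Since $A^*=D^{-1}R^\top$, it follows that
$$\|A^*\mathbf r\|_\infty\le1+o(1),\qquad(A^*\mathbf r)_{l+1}\ge\min_i\,\mathbf p(\varphi)_i-o(1).$$
The minimum exceeds $\rho$, so the index $l+1$ obeys (1) for large $s$. This proves the claim.

The run just constructed performs $(d_1+d_2)(B-L^2)=(1+d_2/d_1-o(1))\,s>(1+t)s$ iterations without selecting any index of the last block. Since $\mathbf x$ is nonzero on that block, none of these iterates equals $\mathbf x$. $\square$
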